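# Hölder coefficients and numerical integration in the finite-element approximation of a semilinear elliptic control problem: upper and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how rough the coefficients of a semilinear elliptic control problem may be, and how many of their values must be known, if piecewise constant controls are to converge with order $h$ in the maximum norm. The coefficient matrix is symmetric and of class $C^{0,s}$, $0<s<1$, on a convex $C^{1,1}$ domain of dimension $n=2,3$. The meshes are quasi-uniform, and a second-order sufficient condition is assumed. With exact integration the sharp order is $\min(1,2s)$. Element matrices built from point values of the coefficients restore order one for every $s$. Deterministically, this takes of the order of $h^{-n/s}$ values. With random points, $h^{-n/(1+s)}$ values suffice with high probability, up to a logarithmic factor, which is fewer than one per element. No method can improve either exponent. Only evaluations of the coefficients are counted, not arithmetic operations.

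**Keywords:** Distributed control, semilinear elliptic equation, finite element method, rough coefficients, randomized quadrature, lower bounds.

**AMS Subject Classification.** 49M25, 65N30, 65C05, 65Y20.

## 1 Introduction

This paper concerns the limits of first-order error estimates for the optimal control problem

$$(P)\qquad \min\ J(u)=\frac12\int_\Omega\{(y-y_d)^2+\nu u^2\}\,dx,$$

$$-\operatorname{div}(a\nabla y)+f(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\tag{1.1}$$

$$u\in U^{ad}=\{u\in L^\infty(\Omega)\mid \alpha\le u\le\beta\},$$

discretized by piecewise linear states and piecewise constant controls.

Casas and Tröltzsch (2002) showed that a local solution $\bar u$ satisfying a second-order condition is approximated by discrete local solutions $\bar u_h$ with order $h$ in $L^2$. They obtained the same order in $L^\infty$ for $n=2$ and for meshes of nonnegative type. Their matrix $a$ is Lipschitz continuous and all integrals are exact; a remark sets numerical integration aside. We determine how far these two hypotheses on $a$ can be relaxed. For symmetric $a\in C^{0,s}$, $0<s<1$, and under the assumptions of Sections 2 and 3, we prove the following.

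1. With exact integration, $\|\bar u-\bar u_h\|_\infty\le Ch^{\min(1,2s)}$. For each $s<1/2$, one fixed problem has error at least $ch^{2s}$ on every quasi-uniform family (Theorems 5.1 and 5.2).
2. Order $h$ is recovered for every $s$ by changing only the element matrices. These can be obtained from $O(h^{-n/s})$ values of $a$ at deterministic points. With probability at least $1-h$, they can be obtained from $O\big((h^{-1}|\log h|^2)^{n/(1+s)}\big)$ values at random points (Theorem 6.2).
3. Any method of order $h$ that knows $a$ only through point values needs $ch^{-n/s}$ of them if it is deterministic, and $ch^{-n/(1+s)}$ if it is randomized (Theorem 7.1).

For example, let $n=2$ and $s=1/4$. Exact integration gives order $1/2$. Order one requires $h^{-8}$ deterministic values but only about $h^{-8/5}$ random ones, on a mesh with about $h^{-2}$ elements.

The rules in statement 2 are nonlinear and nonlocal, and they involve auxiliary problems which we assume to be solved exactly. They settle how much information on $a$ is needed; we make no claim about their arithmetic cost. The integrals containing $f$ and $y_d$ are exact throughout.

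Let us mention related work. For measurable coefficients, finite elements can converge arbitrarily slowly, Babuška and Osborn (2000). For linear equations with $C^{0,s}$ coefficients, Charrier, Scheichl and Teckentrup (2013) proved $L^2$-estimates of every order below $2s$. Statement 1 adds the endpoint, the maximum norm and a lower bound for the controls. Multiscale methods avoid the loss of order, see Owhadi and Zhang (2007), Målqvist and Peterseim (2014) and, for control problems, Brenner, Garay and Sung (2022). They use the whole coefficient.

Deterministic partial information on coefficients was studied by Werschulz (1996), and our deterministic count rests on standard arguments of that theory. Randomized quadrature in finite elements was analyzed by Kruse, Polydorides and Wu (2019) and, for load vectors, by Storn (2026). Heinrich (2006) determined the randomized complexity of elliptic equations with a fixed operator and a sampled right-hand side, on which the solution depends linearly.

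Our main contribution is the randomized bound, for which we know no counterpart. The difficulty is that the solution depends nonlinearly on $a$. Oscillations below a sampling distance $\ell$ can produce a bias of order $\ell^{2s}$, which averaging does not remove. We expand the solution operator in an absolutely convergent series, each term of which depends on finitely many values of $a$. Sampling this series gives a bounded estimator without bias.

## 2 Assumptions and notation

The set $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex domain with $C^{1,1}$ boundary $\Gamma$. We fix $0<s<1$ and $M>1$.

**(A1)** *We have $y_d\in L^\infty(\Omega)$, $\nu>0$ and $\alpha<\beta$. The function $f\in C^2(\mathbb R)$ is nondecreasing, and $f''$ is locally Lipschitz.*

**(A2)** *The coefficient $a$ belongs to the set $\mathcal A$ of symmetric matrix fields on $\overline\Omega$ with*
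$$M^{-1}\mathrm{Id}\le a(x)\le M\,\mathrm{Id},\qquad |a(x)-a(x')|\le M|x-x'|^s .$$

**(A3)** *The triangulations $\mathcal T_h$ are conforming, shape regular and quasi-uniform with mesh size $h$. They cover polytopes $\Omega_h\subset\Omega$ whose boundary vertices lie on $\Gamma$, and $\Omega\setminus\Omega_h$ lies within distance $Ch^2$ of $\Gamma$.*

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and $\|\cdot\|_{p\to q}$ for operator norms. For symmetric operators, $\|\cdot\|_{2\to2}\le\|\cdot\|_{\infty\to\infty}$ by duality and interpolation. Norms over a ball $B_r(x)$ are taken over its intersection with $\Omega$. Constants in estimates for linear equations are uniform in $a\in\mathcal A$.

Let $\Phi(a)g\in H_0^1(\Omega)$ be the solution of $-\operatorname{div}(a\nabla z)=g$, and let $G$ be the Green function. We omit the argument $a$ when no confusion is possible.

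THEOREM 2.1 *(cf. Gilbarg and Trudinger (1983), Section 8.11; Grüter and Widman (1982)) We have $\|\Phi g\|_{C^{1,s}(\overline\Omega)}\le C\|g\|_\infty$. If $w\in H^1_0(\Omega)$ solves the homogeneous equation in $B_{2r}(x)\cap\Omega$, $x\in\overline\Omega$, then*
$$\|\nabla w\|_{L^\infty(B_r(x))}+r^s[\nabla w]_{C^{0,s}(B_r(x))}\le Cr^{-n/2}\|\nabla w\|_{L^2(B_{2r}(x))}.\tag{2.1}$$
*Moreover,*
$$|\nabla_x\nabla_{x'}G(x,x')|\le C|x-x'|^{-n},\qquad |\nabla_xG(x,x')|\le C|x-x'|^{1-n}.\tag{2.2}$$

In both dimensions, the first bound in (2.2) follows from the energy estimate by applying (2.1) in each variable. The second follows by integrating the first from $x'$ to $\Gamma$ along the ray pointing away from $x$. By Young's inequality and the representation formula,
$$\|\Phi g\|_\infty+\|\nabla\Phi g\|_4\le C\|g\|_2,\qquad \|\Phi(a)-\Phi(a')\|_{\infty\to\infty}\le C\|a-a'\|_\infty .\tag{2.3}$$

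We also need regularized Green functions. Let $\theta$ be supported in $B_{C\ell}(x_0)$ with $|\theta|\le C\ell^{-n}$, and put $\omega(x)=|x-x_0|+\ell$. Then
$$|\nabla\Phi\theta(x)|\le C\omega(x)^{1-n},\qquad \operatorname*{osc}_{B_{C\ell}(x)}\nabla\Phi\theta\le C\ell^s\omega(x)^{1-n-s}.\tag{2.4}$$
The first bound comes from (2.2). It implies the second directly where $\omega$ is comparable to $\ell$, and through (2.1) elsewhere.

## 3 Optimality conditions and growth near a local solution

The adjoint state $\varphi=\varphi(u)$ belonging to $y=y(u)$ is defined by $\varphi=\Phi(y-y_d-f'(y)\varphi)$. The following facts are standard consequences of monotonicity, Theorem 2.1 and (2.3). On $U^{ad}$, both $y(u)$ and $\varphi(u)$ are bounded in $C^{1,s}(\overline\Omega)$, and both maps are Lipschitz from $L^2$ to $L^\infty$. Furthermore,
$$J'(u)v=(\varphi+\nu u,v),\qquad J''(u)v^2=\nu\|v\|_2^2+\int_\Omega(1-f''(y)\varphi)z_v^2\,dx,$$
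where $z_v=\Phi(v-f'(y)z_v)$. We have $\|z_v\|_\infty\le C\|v\|_2$, and hence $\|z_v\|_2\le C\|v\|_1$ by duality.

From now on, $\bar u$ is a local solution of $(P)$ with adjoint state $\bar\varphi$. Thus $\bar u=\mathrm{Proj}_{[\alpha,\beta]}(-\bar\varphi/\nu)$. We impose the second-order condition of Casas and Tröltzsch (2002).

**(SSC)** *For some $\delta,\tau>0$, we have $J''(\bar u)v^2\ge\delta\|v\|_2^2$ whenever $v\in L^\infty(\Omega)$ is nonnegative on $\{\bar u=\alpha\}$, nonpositive on $\{\bar u=\beta\}$, and zero on $A_\tau=\{|\bar\varphi+\nu\bar u|\ge\tau\}$.*

The next lemma is of a known type, cf. Casas and Tröltzsch (2012).

LEMMA 3.1 *There are $\kappa,r_0>0$ such that all $u\in U^{ad}$ with $\|u-\bar u\|_2\le r_0$ satisfy*
$$J'(u)(u-\bar u)\ge\kappa\|u-\bar u\|_2^2,\qquad J(u)\ge J(\bar u)+\tfrac\kappa2\|u-\bar u\|_2^2 .$$

Proof. Split $v=u-\bar u$ into $v_1=1_{A_\tau}v$ and $v_0=v-v_1$. Then $J'(\bar u)v\ge\tau\|v_1\|_1$, and (SSC) applies to $v_0$. From $\|z_{v_1}\|_2\le C\|v_1\|_1$ we get
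$$J''(\bar u)v^2\ge\delta\|v_0\|_2^2+\nu\|v_1\|_2^2-C\|v_1\|_1\|v\|_2 .$$
On the segment from $\bar u$ to $u$, the value $J''(\cdot)v^2$ changes by at most $C\|v\|_2^3$. Hence
$$J'(u)v\ge(\tau-C\|v\|_2)\|v_1\|_1+(\min(\delta,\nu)-C\|v\|_2)\|v\|_2^2 .$$
This gives the first inequality, and integration along the segment gives the second. ∎

## 4 Approximation with general element matrices: Basic results

### 4.1 The problems $(P_h^b)$

Let $V_h$ be the space of continuous piecewise linear functions vanishing outside $\Omega_h$, and let $I_h$ be the nodal interpolant. The operator $\Pi_h$ takes elementwise means and is zero outside $\Omega_h$. The set $U_h^{ad}$ consists of the controls in $U^{ad}$ that are constant on each element and equal $\mathrm{Proj}_{[\alpha,\beta]}(0)$ outside $\Omega_h$. Since $\bar u$ is Lipschitz, extension by the values on adjacent elements would give the same estimates.

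For an elementwise constant matrix field $b$, we define $y_h(u)\in V_h$ by
$$(b\nabla y_h,\nabla v)+(f(y_h),v)=(u,v)\qquad\forall v\in V_h,\tag{4.1}$$
and consider
$$(P_h^b)\qquad\min\ J_h(u)=\frac12\int_{\Omega_h}\{(y_h(u)-y_d)^2+\nu u^2\}\,dx,\qquad u\in U_h^{ad}.$$
Exact integration corresponds to $b=\Pi_ha$. A quadrature formula replaces this mean by a combination of point values.

We call $b$ *admissible* if $|b-a'|\le C_1h^s$ on $\Omega_h$ for some $a'\in\mathcal A$, where $C_1$ is a fixed, sufficiently large constant. Symmetry of $b$ is not required. We take $h$ so small that admissible fields are uniformly positive definite.

Let $\Phi_h$ be the solution operator of (4.1) for $f=0$. Its adjoint $\Phi_h^*$ corresponds to $b^\top$. The discrete adjoint state solves $\varphi_h=\Phi_h^*(y_h-y_d-f'(y_h)\varphi_h)$, and every local solution of $(P_h^b)$ satisfies
$$\bar u_h=\mathrm{Proj}_{[\alpha,\beta]}\big(-\Pi_h\varphi_h(\bar u_h)/\nu\big)\quad\text{in }\Omega.\tag{4.2}$$

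### 4.2 A discrete stability estimate

We use the Morrey norm $|R|_\lambda=\sup_{x,r}r^{-\lambda/2}\|R\|_{L^2(B_r(x)\cap\Omega_h)}$. The proof below follows the compactness method of Avellaneda and Lin (1987). Related decay estimates for finite elements are due to Dolzmann (1999).

LEMMA 4.1 *Let $b$ be admissible and $n-2<\lambda<n$. If $w\in V_h$ satisfies $(b\nabla w,\nabla v)=(R,\nabla v)$ for all $v\in V_h$, then*
$$\|w\|_\infty+|\nabla w|_\lambda\le C|R|_\lambda .$$
*In particular, $\|w\|_\infty\le C\|R\|_4$, and*
$$\|\Phi_h\|_{2\to\infty}+\|\Phi_h^*\|_{2\to\infty}\le C.\tag{4.3}$$

Proof. Fix $\lambda'\in(\lambda,n)$, and put $E(r)=\|\nabla w\|^2_{L^2(B_r(x))}$ for $x\in\overline\Omega$. We claim that there are $\vartheta\in(0,1/4)$ and $k\in\mathbb N$, independent of $x,h,b,w,R$, such that
$$E(\vartheta r)\le\vartheta^{\lambda'}E(r)+k\|R\|^2_{L^2(B_r(x)\cap\Omega_h)}\qquad\text{for }kh\le r\le1/k.\tag{4.4}$$

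Fix $\vartheta$ and suppose that (4.4) fails for every $k$. Rescale the offending balls to $B_1$ and normalize the functions $w_k$, extended by zero, to have energy one in $B_1$. The rescaled mesh sizes tend to zero, and the right-hand sides tend to zero in $L^2$. Along a subsequence, the coefficients tend uniformly to a constant symmetric matrix $a_0$. The rescaled sets $\Omega$ and $\Omega_h$ tend to a common limit $O$, which is a half-space or $\mathbb R^n$.

If $B_1\subset O$, subtract from $w_k$ its mean. Otherwise, the $w_k$ eventually vanish on a fixed ball in $B_1$. In either case, a subsequence converges weakly in $H^1(B_1)$ and strongly in $L^2(B_1)$ to a function $w_0$. It vanishes outside $O$, and testing with interpolants of smooth functions shows that it is $a_0$-harmonic in $O\cap B_1$.

Let $0\le\eta\in C_c^\infty(B_1)$. Since $w_k$ is piecewise linear, the $H^1$-interpolation error of $\eta w_k$ is bounded by a constant times the rescaled mesh size. Testing with the interpolant gives
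$$\int\eta\,a_0\nabla w_k\cdot\nabla w_k\ \to\ -\int w_0\,a_0\nabla w_0\cdot\nabla\eta=\int\eta\,a_0\nabla w_0\cdot\nabla w_0 .$$
Thus the gradients converge strongly on $B_{1/4}$. There $|\nabla w_0|$ is bounded in terms of $M$ and $n$, so that $\vartheta^{\lambda'}\le C\vartheta^n$. This is false for small $\vartheta$, and (4.4) follows.

Iterating (4.4) and using $\|\nabla w\|_2\le C|R|_\lambda$, we obtain $E(r)\le Cr^\lambda|R|_\lambda^2$ for $r\ge kh$. The bound extends to smaller $r$ because $\nabla w$ is elementwise constant. Morrey's Dirichlet growth theorem then bounds $\|w\|_\infty$.

Finally, $|R|_{n/2}\le C\|R\|_4$ and $n/2>n-2$. The choice $R=a\nabla\Phi g$ and (2.3) give (4.3), since $b^\top$ is admissible as well. ∎

### 4.3 From the linear equation to the control

THEOREM 4.1 *Let $b$ be admissible and*
$$\varepsilon=\|\Phi_h^*-\Phi(a)\|_{2\to2}+\|\Phi_h^*-\Phi(a)\|_{\infty\to\infty}.$$
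*If $h+\varepsilon$ is sufficiently small, then $(P_h^b)$ has a local solution with $\|\bar u_h-\bar u\|_2<r_0$. Every such local solution satisfies*
$$\|\bar u-\bar u_h\|_\infty\le C(h+\varepsilon).$$

Proof. Let $u\in U^{ad}$, $y=y(u)$ and $w_h=\Phi_h(u-f(y))$. By transposition, $\|w_h-y\|_2\le C\varepsilon$. By (4.3), both $w_h$ and $y$ are bounded by a constant $C_2$.

For the moment, modify $f$ outside $[-C_2-1,C_2+1]$ so that it is monotone and globally Lipschitz. Testing with $y_h-w_h$ gives
$$\|y_h-w_h\|_2\le C\|f(y)-f(w_h)\|_2\le C\varepsilon.$$
Since $y_h-w_h=\Phi_h(f(y)-f(y_h))$, (4.3) yields $\|y_h-w_h\|_\infty\le C\varepsilon\le1$. The modification of $f$ therefore has no effect.

Next write $\varphi=\varphi(u)=\Phi g$, where $g$ is uniformly bounded, and put $\chi_h=\Phi_h^*g$. Then $\|\chi_h-\varphi\|_\infty\le C\varepsilon$. The difference $e_h=\varphi_h-\chi_h$ satisfies
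$$(b^\top\nabla e_h,\nabla v)+(f'(y_h)e_h,v)=(y_h-y+f'(y)\varphi-f'(y_h)\chi_h,v)\qquad\forall v\in V_h.$$
The datum is $O(\varepsilon)$ in $L^2$. The energy estimate followed by (4.3) gives $\|e_h\|_\infty\le C\varepsilon$. Since $\varphi$ is Lipschitz and vanishes on $\Gamma$, we have, uniformly on $U^{ad}$,
$$|J_h(u)-J(u)|+\|\Pi_h\varphi_h(u)-\varphi(u)\|_\infty\le C(h+\varepsilon).\tag{4.5}$$

Minimize $J_h$ over the controls in $U_h^{ad}$ with $\|u-\bar u\|_2\le r_0$. This set contains $\mathrm{Proj}_{[\alpha,\beta]}(-\Pi_h\bar\varphi/\nu)$, which is within $Ch$ of $\bar u$. By (4.5) and Lemma 3.1, a minimizer satisfies $\|\bar u_h-\bar u\|_2^2\le C(h+\varepsilon)<r_0^2$. Hence it is a local solution.

For any local solution in this ball, put $\zeta=\Pi_h\varphi_h(\bar u_h)-\varphi(\bar u_h)$. Lemma 3.1 and (4.2) give
$$\kappa\|\bar u_h-\bar u\|_2^2\le J'(\bar u_h)(\bar u_h-\bar u)\le(\zeta,\bar u-\bar u_h).$$
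So $\|\bar u_h-\bar u\|_2\le C(h+\varepsilon)$ by (4.5). The two projection formulas now yield
$$\nu\|\bar u_h-\bar u\|_\infty\le\|\zeta\|_\infty+C\|\bar u_h-\bar u\|_2\le C(h+\varepsilon).\qquad∎$$

REMARK: *If $f=0$, then Lemma 3.1 holds with $\kappa=\nu$ and any $r_0$. In this case the constants in Theorem 4.1 are uniform in $a\in\mathcal A$.*

### 4.4 A test problem

All our lower bounds use the following data. Given $a^0\in\mathcal A$, let $\mu$ be the first Dirichlet eigenvalue of $-\operatorname{div}(a^0\nabla\,\cdot)$, with eigenfunction $\psi$, $\|\psi\|_2=1$. Put
$$f=0,\qquad\nu=2/\mu^2,\qquad y_d=3\psi/\mu,\qquad\beta=-\alpha=\|\psi\|_\infty+1.\tag{4.6}$$
For every $a\in\mathcal A$, the resulting problem is strictly convex, and its solution $\bar u(a)$ satisfies (SSC). Without constraints, the optimality condition reads $(\nu+\Phi(a)^2)u=\Phi(a)y_d$. Thus $\bar u(a^0)=\psi$.

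LEMMA 4.2 *Let $\Phi'$ be symmetric with $\|\Phi'\|_{2\to\infty}\le C$, and put $w=(\Phi(a^0)-\Phi')\psi$. If $(\nu+\Phi'^2)u=\Phi'y_d+g$, then*
$$C\|u-\psi\|_2\ge(w,\psi)/\mu-\|g\|_2.\tag{4.7}$$
*If $g=0$, then also*
$$\|u-\psi+\mu w\|_\infty\le C\|w\|_2.\tag{4.8}$$

Proof. Inserting $\Phi'\psi=\psi/\mu-w$ gives
$$(\nu+\Phi'^2)(u-\psi)=\Phi'w-2w/\mu+g.$$
The inner product of the right-hand side with $\psi$ equals $-(w,\psi)/\mu-\|w\|_2^2+(g,\psi)$. This proves (4.7).

For $g=0$, the identity gives $\|u-\psi\|_2\le C\|w\|_2$ and
$$\nu(u-\psi+\mu w)=\Phi'w-\Phi'^2(u-\psi).$$
This proves (4.8). ∎

## 5 Exact integration: The threshold $s=1/2$

In this section $b=\Pi_ha$, so that $\Phi_h$ is symmetric.

THEOREM 5.1 *Assume (A1)–(A3) and (SSC). For small $h$, the exactly integrated problem has local solutions with*
$$\|\bar u-\bar u_h\|_\infty\le Ch^{\min(1,2s)}.$$

Proof. We may assume $s\le1/2$. By Theorem 4.1 and symmetry, it suffices to prove $\|e\|_\infty\le Ch^{2s}$, where $e=z-z_h$, $z=\Phi g$, $z_h=\Phi_hg$ and $\|g\|_\infty\le1$.

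On $\Omega_h$ we have $|\nabla(z-I_hz)|\le Ch^s$. Apply Lemma 4.1 to $z_h-I_hz$ with $\lambda=n-1/2$. Since $|B_r\cap(\Omega\setminus\Omega_h)|\le Chr^n$ for $r\ge h$, we obtain
$$\|\nabla e\|_{L^2(B_r)}\le Ch^sr^{n/2-1/4}\quad(r\ge h),\qquad\|\nabla e\|_{L^\infty(\Omega_h)}\le Ch^{s-1/4}.$$

Fix $T\in\mathcal T_h$ and let $G_T=\Phi(1_T/|T|)$. By (2.4) with $\ell=h$ and the same measure bound,
$$\|\nabla(G_T-I_hG_T)\|_{L^2(\{r\le\omega\le2r\})}\le Ch^sr^{1-n/2-s}.$$
Galerkin orthogonality and summation over dyadic $r\in[h,C]$ give
$$\big|(\Pi_he)|_T\big|=|(a\nabla e,\nabla(G_T-I_hG_T))|\le Ch^{2s}\sum_rr^{3/4-s}\le Ch^{2s}.$$
Finally, $\operatorname{osc}_Te\le Ch^{s+3/4}\le Ch^{2s}$, and $|e|\le Ch^2$ outside $\Omega_h$. ∎

THEOREM 5.2 *Let $s<1/2$. There is a scalar coefficient $a^0\in\mathcal A$ with the following property. For the data (4.6), every family satisfying (A3) and all small $h$, the solution of the exactly integrated problem satisfies*
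$$\|\bar u-\bar u_h\|_2\ge ch^{2s}.$$

Proof. Put $W(x)=\sum_{i=1}^n\cos(2\pi x_i)$ and
$$a^0(x)=\Big(1+c_0\sum_{j\ge0}m^{-js}W(m^jx)\Big)\mathrm{Id}.$$
The integer $m$ will be large. Then $c_0>0$ is taken so small that $a^0\in\mathcal A$. The functions $\partial_iW$ are linearly independent, so there are $\chi_i\in C_c^\infty((0,1)^n)$ such that $\int W\nabla\chi_i\,dx$ is the $i$-th unit vector.

Choose $q=m^{-k}\ge ch$ such that each element $T$ contains a cube $Q=x_Q+(0,q)^n$ with $x_Q\in q\mathbb Z^n$. For $\xi\in\mathbb R^n$, let $v(x)=q\sum_i\xi_i\chi_i((x-x_Q)/q)$.

In $\int_Qa^0\xi\cdot\nabla v$, the term $j=k$ contributes $c_0q^s|Q||\xi|^2$. Since $\int_Q\nabla v=0$, the constant term contributes nothing, and each other term is bounded by
$$Cc_0m^{-js}\min(1,m^{j-k})|Q||\xi|^2,$$
with $C$ independent of $m$. For large $m$, these bounds sum to at most half the main term. With $z=\Phi(a^0)\psi$, it follows that
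$$\tfrac12c_0q^s|Q||\xi|^2\le\int_Qa^0(\xi-\nabla z)\cdot\nabla v+\int_Q\psi v\le C|\xi||Q|^{1/2}\big(\|\xi-\nabla z\|_{L^2(Q)}+q\|\psi\|_{L^2(Q)}\big).$$

Take $\xi=\nabla z_h|_T$, where $z_h=\Phi_h\psi$. Cancelling $|\xi||Q|^{1/2}$, squaring and summing over $T$ gives
$$h^s\|\nabla z_h\|_2\le C(\|\nabla(z-z_h)\|_2+h).$$
As $\nabla z\ne0$, we conclude that $\|\nabla(z-z_h)\|_2\ge ch^s$ for small $h$. Therefore $w=z-z_h$ satisfies $(w,\psi)=(a^0\nabla w,\nabla w)\ge ch^{2s}$.

By Theorem 5.1, the discrete constraints are inactive for small $h$. Hence Lemma 4.2 applies with $\Phi'=\Phi_h$, $u=\bar u_h$ and $g=\varphi_h-\Pi_h\varphi_h$. Here $\|g\|_2\le Ch\|\nabla\varphi_h\|_2\le Ch$. Since $2s<1$, (4.7) completes the proof. ∎

## 6 First order from point values of the coefficients

### 6.1 Element matrices for a known coefficient

The next lemma rests on the observation of Owhadi and Zhang (2007) that solutions gain regularity in harmonic coordinates. We match fluxes for the *adjoint* equation, because this is the equation for which Theorem 4.1 requires accuracy in $L^\infty$.

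LEMMA 6.1 *For every $a\in\mathcal A$ and all small $h$, there is an admissible field $b=b_h(a)$ such that*
$$\|\Phi_h^*-\Phi(a)\|_{2\to2}+\|\Phi_h^*-\Phi(a)\|_{\infty\to\infty}\le Ch.$$

Proof. For a map $F=(F_1,\dots,F_n)$, let $\nabla F$ be the matrix with columns $\nabla F_i$.

*(i) Local coordinates.* We show that each point of $\overline\Omega$ has a relative neighborhood $U$, independent of $a$, carrying a map $F$ with two properties. First, $F$ is bounded in $C^{1,s}$ and $(\nabla F)^{-1}$ is bounded. Second, every $z=\Phi g$ satisfies
$$\nabla z=(\nabla F)\xi,\qquad\|\xi\|_{W^{1,p}(U)}\le C\|g\|_p\quad(p=2,4).\tag{6.1}$$
We treat a boundary point. At interior points, half-balls are replaced by balls.

A $C^{1,1}$ change of variables flattens the boundary and preserves symmetry, ellipticity and Hölder continuity. Fix a smooth domain $O$ with $B_1^+\subset O\subset B_2^+$. Let the $F_i$ solve the homogeneous equation in $\rho O$ with boundary values $x_i$. The rescaled Schauder estimate gives the $C^{1,s}$ bound and $|\nabla F-\mathrm{Id}|\le C\rho^s$.

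Fix $\rho$ small. Then $F$ maps $B_\rho^+$ diffeomorphically into the upper half-space and fixes the flat boundary. Its image contains $B^+_{\rho/2}$, and it maps $U=B^+_{\rho/10}$ into $B^+_{\rho/8}$.

The function $Z=z\circ F^{-1}$ solves $-\operatorname{div}(\tilde a\nabla Z)=\tilde g$, where
$$\tilde a=\frac{\nabla F^\top a\nabla F}{\det\nabla F}\circ F^{-1},\qquad\tilde g=\frac g{\det\nabla F}\circ F^{-1}.$$
The coordinate functions solve the transformed homogeneous equation, so $\operatorname{div}\tilde a=0$. Consequently $\operatorname{div}(\tilde a\nabla v)=\tilde a:D^2v$ for all $v\in H^2$.

Let $\eta\in C_c^\infty(B_{\rho/4})$ equal one on $B_{\rho/8}$. Then $\eta Z\in H_0^1(\frac\rho4O)$ satisfies
$$-\operatorname{div}(\tilde a\nabla(\eta Z))=\eta\tilde g-2\tilde a\nabla\eta\cdot\nabla Z-Z\,\tilde a:D^2\eta .$$
By (2.3), the right-hand side has $L^p$-norm at most $C\|g\|_p$. The Dirichlet problem for $-\tilde a:D^2$ with this right-hand side has a solution bounded in $W^{2,p}$ by $C\|g\|_p$ (Gilbarg and Trudinger (1983), Theorem 9.15 and Lemma 9.17). The constant is uniform because the $\tilde a$ lie in a set of uniformly elliptic fields that is compact in $C^0$. This solution is also a weak solution, so it equals $\eta Z$. Thus (6.1) holds with $\xi=(\nabla Z)\circ F$.

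*(ii) The matrices.* Choose a finite cover by such neighborhoods. For small $h$, assign to each $T$ one that contains it, and define $b$ on $T$ by
$$b^\top\nabla I_hF=\Pi_h(a\nabla F).\tag{6.2}$$
Since $\nabla I_hF=\nabla F+O(h^s)$, this determines $b$, and $b=a+O(h^s)$.

Put $R=\Pi_h(a\nabla z)-b^\top\nabla I_hz$. Let $\xi_T$ be the mean of $\xi$ on $T$, and let $e=z-\xi_T\cdot F$. By (6.2), $R|_T$ is unchanged when $z$ is replaced by $e$. We have $\nabla e=(\nabla F)(\xi-\xi_T)$. The Morrey and Sobolev–Poincaré inequalities on $T$ therefore give
$$\big|R|_T\big|\le Ch^{-n/4}\|\nabla e\|_{L^4(T)}\le Ch^{1-n/p}\|\nabla\xi\|_{L^p(T)}\qquad(p=2,4).$$
Hence $\|R\|_p\le Ch\|g\|_p$.

The function $w=\Phi_h^*g-I_hz$ satisfies $(b^\top\nabla w,\nabla v)=(R,\nabla v)$ on $V_h$. The energy estimate and Lemma 4.1 yield $\|w\|_2\le Ch\|g\|_2$ and $\|w\|_\infty\le Ch\|g\|_4$. It remains to add the interpolation errors
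$$\|z-I_hz\|_2\le Ch\|\nabla z\|_4\le Ch\|g\|_2,\qquad\|z-I_hz\|_\infty\le Ch\|g\|_\infty.\qquad∎$$

### 6.2 A series for the solution operator

Let $\ell>0$ be small, $L=|\log\ell|$ and $\ell_j=2^{-j}\ell$. Extend $a$ to $\mathbb R^n$ by composing it with the nearest-point projection onto $\overline\Omega$. This preserves the bounds in (A2), and each value of the extension is a value of $a$.

Let $a^{(j)}$ be the piecewise multilinear interpolant of $a$ on the grid $\ell_j\mathbb Z^n$. Expanding each $a^{(j)}-a^{(j-1)}$ in the nodal basis of level $j$, we obtain
$$a=a^{(0)}+\sum_{i\in\Lambda}c_i\quad\text{on }\overline\Omega .$$
An index $i\in\Lambda$ consists of a level $j(i)\ge1$ and a node $x_i$ whose basis function does not vanish identically on $\Omega$. Write $q_i=\ell_{j(i)}$. The matrix field $c_i$ is supported in $Q_i=x_i+[-q_i,q_i]^n$ and satisfies $|c_i|\le Cq_i^s$. It is determined by at most $2^n+1$ values of $a$.

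For $t\in[0,1]^\Lambda$, put $a_t=a^{(0)}+\sum t_ic_i$. Then $|a_t-a|\le C\ell^s$. Level $j$ contributes at most $C\ell_j^s\min(1,|x-x'|/\ell_j)$ to $|a_t(x)-a_t(x')|$, and these bounds sum to $C|x-x'|^s$ because $0<s<1$. Hence Section 2 applies uniformly to all $a_t$.

Define the operators $P_t=\nabla\Phi(a_t)$ and $K_t=\nabla P_t^*$. The operator $K_t$ is uniformly bounded on $L^2(\Omega)^n$, and its kernel off the diagonal is $\nabla_x\nabla_{x'}G$.

We order $\Lambda$ by
$$i\prec i'\iff x_{i'}+[-8q_{i'},8q_{i'}]^n\subsetneq x_i+[-8q_i,8q_i]^n .$$
An index $i'$ has at most $17^nj(i')$ predecessors, all on coarser levels. Put $d(i,i')=|x_i-x_{i'}|+q_i+q_{i'}$. The order is chosen so that the following bound holds.

LEMMA 6.2 *If $i$ and $i'$ are incomparable, then*
$$\|1_{Q_i}K_t1_{Q_{i'}}\|_{2\to2}\le C(q_iq_{i'})^{n/2}d(i,i')^{-n}.$$

Proof. If $\operatorname{dist}(Q_i,Q_{i'})\ge c\,d(i,i')$, use (2.2). This covers different levels, since $q_{i'}\le q_i/2$ and incomparability imply $|x_i-x_{i'}|_\infty>4q_i$. In the remaining case, the levels agree and $d(i,i')\le Cq_i$, so the $L^2$-bound of $K_t$ suffices. ∎

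Let $\sigma=(i_1,\dots,i_k)$, $k\ge1$, be a sequence in $\Lambda$. Suppose that its entries are distinct and pairwise incomparable, so that they form an *antichain* $S$. Let $S^-$ be the set of their predecessors, and define
$$W_\sigma=(-1)^k\int_{[0,1]^S}P_t^*\,c_{i_1}K_t\,c_{i_2}\cdots K_t\,c_{i_k}P_t\;dt,\tag{6.3}$$
where $t=1$ on $S^-$ and $t=0$ outside $S\cup S^-$. For all other sequences, put $W_\sigma=0$. Apart from $a^{(0)}$, the operator $W_\sigma$ depends on at most $C\sum_mj(i_m)$ values of $a$.

The next identity is Möbius inversion on a distributive lattice, Rota (1964). It is a multilevel relative of the cluster expansions used in homogenization, cf. Duerinckx and Gloria (2016).

LEMMA 6.3 *Let $\Lambda_j$ be the set of indices of level at most $j$. Then*
$$\Phi(a^{(j)})=\Phi(a^{(0)})+\sum_{\sigma\text{ in }\Lambda_j}W_\sigma .$$

Proof. Call $D\subset\Lambda_j$ a lower set if it contains the predecessors of its elements. Put $\Phi[D]=\Phi(a^{(0)}+\sum_{i\in D}c_i)$. For an antichain $S$, let
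$$\Delta_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\Phi[S^-\cup S'].$$
This is the integral over $[0,1]^S$ of the mixed derivative of $\Phi(a_t)$ with respect to all $t_i$, $i\in S$. We have
$$\partial_i\Phi(a_t)=-P_t^*c_iP_t,\qquad\partial_iP_t=-K_tc_iP_t,\qquad\partial_iK_t=-K_tc_iK_t .$$
Hence, for $S\neq\emptyset$, $\Delta_S$ is the sum of $W_\sigma$ over all orderings $\sigma$ of $S$. Also $\Delta_\emptyset=\Phi(a^{(0)})$.

It remains to sum $\Delta_S$ over all antichains in $\Lambda_j$. These correspond bijectively to the lower sets $D=S\cup S^-$, with $S$ the set of maximal elements of $D$. A given lower set $D'$ occurs in $\Delta_S$ exactly when $D'\subset D$ and $D\setminus D'$ consists of maximal elements of $D$. Equivalently, $D=D'\cup X$, where $X$ is any set of minimal elements of $\Lambda_j\setminus D'$. The sign is $(-1)^{|X|}$. These signs sum to zero unless $D'=\Lambda_j$, and $\Phi[\Lambda_j]=\Phi(a^{(j)})$. ∎

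### 6.3 Sampling the series

Partition $\Omega$ into convex cells of diameter at most $C\ell$, each containing a ball of radius $c\ell$. The Voronoi cells of a maximal $\ell$-separated set have these properties. Let $\Theta$ be the $L^2$-projection onto the cellwise affine functions.

The kernel $\theta_x=\Theta(x,\cdot)$ satisfies the hypotheses of (2.4) with $x_0=x$. Therefore
$$\|(\mathrm{Id}-\Theta)\Phi\theta_x\|_1\le C\ell^{1+s}\int_\Omega\omega^{1-n-s}\le C\ell^{1+s}.$$
This bounds $\|\Theta\Phi(\mathrm{Id}-\Theta)\|_{\infty\to\infty}$. The $C^{1,s}$ estimate gives the same bound for $(\mathrm{Id}-\Theta)\Phi$, so
$$\|\Phi(a)-\Theta\Phi(a)\Theta\|_{\infty\to\infty}\le C\ell^{1+s}.\tag{6.4}$$

We draw a sequence $\sigma$, independently of $a$, as follows.

1. Choose its length $k\ge1$ with probability $2^{-k}$.
2. Choose $k$ levels independently, level $j\ge1$ having probability proportional to $2^{-js/2}$.
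3. Choose $i_1$ uniformly on its level.
4. For $m\ge2$, choose $i_m$ on its level with probability proportional to $d(i_{m-1},i_m)^{-n}$.

Let $p(\sigma)$ be the resulting probability, and put $X=\Theta W_\sigma\Theta/p(\sigma)$. Sampling a Neumann series by a Markov chain goes back to von Neumann and Ulam. For the removal of bias by random levels, see Rhee and Glynn (2015).

We denote by $X_x$ the row of $X$ at $x$, so that $(Xg)(x)=(X_x,g)$. Put $r=n/(n-1)$.

LEMMA 6.4 *For small $\ell$,*
$$\|X_x\|_r\le CL\ell^s(|x-x_{i_1}|+\ell)^{1-n}\quad\forall x\in\Omega,\qquad\mathbb EX=\Theta(\Phi(a)-\Phi(a^{(0)}))\Theta.$$

Proof. By (2.4) and Hölder's inequality,
$$\|1_{Q_i}P_t\theta_x\|_2\le Cq_i^{n/2}(|x-x_i|+\ell)^{1-n},\qquad\|1_{Q_i}P_t\Theta g\|_2\le Cq_i^{n/2}L\|g\|_n .$$
Insert these bounds at the two ends of (6.3), and use Lemma 6.2 in between. This gives
$$p(\sigma)\|X_x\|_r\le C^kL(|x-x_{i_1}|+\ell)^{1-n}\,q_{i_1}^{n+s}\prod_{m=2}^k\frac{q_{i_m}^{n+s}}{d(i_{m-1},i_m)^n}.$$

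The number of indices of level $j$ is comparable to $\ell_j^{-n}$. For any $i$, the sum of $d(i,i')^{-n}$ over the indices $i'$ of level $j$ is at most $C\ell_j^{-n}jL$. With $j_m=j(i_m)$, we get
$$p(\sigma)\ge c^k\,2^{-j_1s/2}q_{i_1}^n\prod_{m=2}^k\frac{2^{-j_ms/2}\,q_{i_m}^n}{j_mL\,d(i_{m-1},i_m)^n}.$$
Since $j2^{-js/2}$ is bounded, division yields
$$\|X_x\|_r\le CL\ell^s(|x-x_{i_1}|+\ell)^{1-n}(CL\ell^s)^{k-1}.$$
The last factor is at most one for small $\ell$. In particular, $\sum_\sigma\Theta W_\sigma\Theta$ converges absolutely. Its value follows from Lemma 6.3 and (2.3) as $j\to\infty$. ∎

THEOREM 6.1 *For small $\ell$, there is a randomized procedure that uses at most $C\ell^{-n}$ values of $a\in\mathcal A$ and returns $\hat a\in\mathcal A$ such that, with probability at least $1-C\ell^n$,*
$$\|\Phi(\hat a)-\Phi(a)\|_{\infty\to\infty}\le C\ell^{1+s}|\log\ell|^2.$$

Proof. Take $N=\lceil\ell^{-n}\rceil$ independent copies $X^m$ of $X$, and put
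$$\tilde\Phi=\Theta\Phi(a^{(0)})\Theta+\frac1N\sum_{m=1}^NX^m .$$
The field $a^{(0)}$ requires $O(N)$ values. The number of further values required by one copy has uniformly bounded mean and variance. By Chebyshev's inequality, the total exceeds a suitable multiple of $N$ with probability at most $C/N$. This event is recognized before any evaluation is made, and in that case we return $\hat a=\mathrm{Id}$.

Fix $x$, and put $Y^m=X_x^m-\mathbb EX_x$ and $B=L\ell^{s+1-n}$. Since $i_1$ is uniform on its level, $\mathbb E(|x-x_{i_1}|+\ell)^{-n}\le CL$. As $(n-1)r=n$ and $r\le2$, Lemma 6.4 implies
$$\|Y^m\|_r\le CB,\qquad\sum_m\mathbb E\|Y^m\|_r^r\le CB^rL,\qquad V:=\sum_m\mathbb E\|Y^m\|_r^2\le CB^2L.$$

For independent centered real variables and $1\le r\le2$, von Bahr and Esseen (1965) proved $\mathbb E|\sum Z_m|^r\le2\sum\mathbb E|Z_m|^r$. Applied pointwise and integrated over $\Omega$, this gives $\mathbb E\|\sum Y^m\|_r\le CBL$.

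Bernstein's inequality for the norm of a sum of independent bounded random vectors, Yurinskii (1976), states that
$$\mathbb P\Big(\big\|\textstyle\sum Y^m\big\|_r\ge\mathbb E\big\|\sum Y^m\big\|_r+t\Big)\le\exp\big(-ct^2/(V+Bt)\big).$$
Take $t$ to be a large multiple of $BL$. Then, with probability at least $1-\ell^{2n}$,
$$\Big\|\frac1N\sum_mY^m\Big\|_1\le\frac{CBL}N\le CL^2\ell^{1+s}.$$

The rows depend affinely on $x$ within each cell. It therefore suffices to have this bound at $n+1$ points per cell, the vertices of a regular simplex of size $c\ell$. A union bound and (6.4) show that
$$\|\tilde\Phi-\Phi(a)\|_{\infty\to\infty}\le CL^2\ell^{1+s}$$
with probability at least $1-C\ell^n$.

Finally, let $\hat a$ minimize $\|\tilde\Phi-\Phi(\cdot)\|_{\infty\to\infty}$ over $\mathcal A$. A minimizer exists by (2.3), since $\mathcal A$ is compact in $C^0$. No question of measurability arises, because the sample space is countable. As $a$ is a competitor,
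$$\|\Phi(\hat a)-\Phi(a)\|_{\infty\to\infty}\le2\|\tilde\Phi-\Phi(a)\|_{\infty\to\infty}.\qquad∎$$

### 6.4 The error estimate

THEOREM 6.2 *Assume (A1)–(A3) and (SSC). For small $h$, there are two rules that produce an elementwise constant field $b$ from point values of $a$, such that $(P_h^b)$ has a local solution with*
$$\|\bar u-\bar u_h\|_\infty\le Ch.$$

*(i) The first is deterministic and uses at most $Ch^{-n/s}$ values.*

*(ii) The second is randomized, uses at most $C(h^{-1}|\log h|^2)^{n/(1+s)}$ values, and succeeds with probability at least $1-h$.*

*Both rules are independent of $f$, $y_d$, $\nu$, $\alpha$, $\beta$ and $\bar u$.*

Proof. For (i), evaluate $a$ on an $h^{1/s}$-net of $\overline\Omega$, and choose any $\hat a\in\mathcal A$ with the same values. Then $\|\hat a-a\|_\infty\le Ch$, and (2.3) applies.

For (ii), use Theorem 6.1 with $\ell^{1+s}|\log\ell|^2=h$. Since $n>1+s$, the probability of failure is at most $C\ell^n\le h$ for small $h$.

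In both cases, $\|\Phi(\hat a)-\Phi(a)\|_{\infty\to\infty}\le Ch$. By symmetry, the same bound holds in $\|\cdot\|_{2\to2}$. Take $b=b_h(\hat a)$ from Lemma 6.1. Then Theorem 4.1 applies with $\varepsilon\le Ch$. ∎

## 7 Lower bounds for arbitrary methods

A *method with $N$ values* evaluates $a$ at no more than $N$ points, which may be chosen adaptively, and returns a function $\tilde u(a)\in L^\infty(\Omega)$. It knows all other data exactly, and its computations are unrestricted.

THEOREM 7.1 *Take the data (4.6) for $a^0=\mathrm{Id}$. There is $c>0$ such that the following holds for all $N\ge1$.*

*(i) For every deterministic method with $N$ values, some $a\in\mathcal A$ satisfies*
$$\|\tilde u(a)-\bar u(a)\|_2\ge cN^{-s/n}.$$

*(ii) For every randomized method with $N$ values, some $a\in\mathcal A$ satisfies*
$$\mathbb P\big(\|\tilde u(a)-\bar u(a)\|_\infty\ge cN^{-(1+s)/n}\big)\ge1/3.$$

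Proof. We use the classical device of hidden bumps, see Novak (1988). It suffices to treat large $N$. Put $z=\Phi(\mathrm{Id})\psi$, and fix a ball in $\Omega$ on which $|\nabla z|\ge c$. It contains $10N$ disjoint balls $B_{2\rho}(x_m)$ with $\rho=cN^{-1/n}$.

Let $0\le\chi\in C_c^\infty(B_1)$ be nonzero, and put $\gamma_m(x)=c_0\rho^s\chi((x-x_m)/\rho)$. If $c_0$ is small and $\gamma$ is any sum of distinct $\gamma_m$, then $a^\gamma=(1+\gamma)\mathrm{Id}$ belongs to $\mathcal A$. The function $w=z-\Phi(a^\gamma)\psi$ satisfies
$$((1+\gamma)\nabla w,\nabla v)=(\gamma\nabla z,\nabla v)\qquad\forall v\in H_0^1(\Omega).\tag{7.1}$$
By (2.3) and (4.8), the unconstrained minimizer for $a^\gamma$ is within $C\rho^s$ of $\psi$ in $L^\infty$. Hence it equals $\bar u(a^\gamma)$, and Lemma 4.2 applies to it with $g=0$.

(i) Run the method on $\mathrm{Id}$. At least $9N$ balls contain no evaluation point. Let $\gamma$ be the sum of their bumps. Since $\|\nabla w\|_2\le C\rho^s$, (7.1) gives
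$$(w,\psi)=(\nabla w,\nabla z)=(\gamma(\nabla z-\nabla w),\nabla z)\ge c\rho^s-C\rho^{2s}.$$
By (4.7), $\|\bar u(a^\gamma)-\bar u(\mathrm{Id})\|_2\ge c\rho^s$. The method returns the same function for both coefficients, so it errs by at least half this distance for one of them.

(ii) When the method runs on $\mathrm{Id}$, some ball $B_{2\rho}(x_m)$ is visited with probability at most $1/10$. Take $\gamma=\gamma_m$. The energy estimate and the dual form of (2.3) give
$$\|\nabla w\|_2\le C\rho^{s+n/2},\qquad\|w\|_2\le C\|\gamma\nabla z\|_{4/3}\le C\rho^{s+3n/4}=o(\rho^{1+s}).$$
Choose $v\in C_c^\infty(B_{2\rho}(x_m))$ with $\nabla v=\nabla z(x_m)$ on $B_\rho(x_m)$ and $|\Delta v|\le C/\rho$. By (7.1),
$$C\rho^{n-1}\|w\|_\infty\ge(w,-\Delta v)=(\gamma(\nabla z-\nabla w),\nabla v)\ge c\rho^{n+s}-C\rho^{n+2s}.$$
Thus $\|w\|_\infty\ge c\rho^{1+s}$, and (4.8) yields $\|\bar u(a^\gamma)-\bar u(\mathrm{Id})\|_\infty\ge c\rho^{1+s}$.

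Run the method on both coefficients with the same random choices. The outputs agree with probability at least $9/10$. Whenever they agree, one of the two errors is at least half the distance just estimated. For one of the two coefficients, this happens with probability at least $9/20$. ∎

An error bound $Ch$ in the maximum norm, valid for all $a\in\mathcal A$, therefore requires $N\ge ch^{-n/s}$ for deterministic methods. For randomized methods with success probability above $2/3$, it requires $N\ge ch^{-n/(1+s)}$. For the data (4.6), the constants in Theorem 6.2 are uniform in $a$, by the remark after Theorem 4.1. Hence its deterministic count is optimal up to a constant, and its randomized count is optimal up to the factor $|\log h|^{2n/(1+s)}$.
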